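# Computing Optimal Mechanisms under Ex-Post Budget Constraints: One Buyer Exactly, Pay-as-Bid Auctions Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller has one object, and each buyer privately knows a valuation and a budget. Buyers choose among lotteries whose price is known in advance, is paid only on winning, and must not exceed the budget. Which incentive constraints apply then depends on the mechanism, so the set of mechanisms is not convex. We determine the complexity of revenue maximization for finite type distributions, allowing any correlation between a buyer's valuation and her budget. With one buyer, $m$ valuations and $k$ budgets, some optimal menu has at most $k+1$ lotteries and is found in $O(m(m+k))$ arithmetic operations. With many independent buyers, mechanisms of this kind are pay-as-bid auctions with arbitrary allocation rules. We give a polynomial-time approximation scheme for the best such auction, which returns an exact, possibly mixed, Bayes–Nash equilibrium. The problem is strongly NP-hard even when every buyer has at most four types, and it has no fully polynomial scheme unless P = NP.

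## 1 Introduction

We consider the sale of one object to buyers who privately know their valuations and budgets, and who must be able to afford the realized price. Our question is whether the revenue-maximizing mechanism can be described and computed.

The one-buyer model is that of Carbajal and Mu'alem [6]. The seller posts lotteries, each consisting of a probability of receiving the object and a price due on receipt. The buyer discards those priced above her budget and picks the best of the rest. Raising a price can therefore remove an incentive constraint, which destroys convexity.

Carbajal and Mu'alem show that the usual ways around this difficulty fail in the worst case. Menus of bounded size can lose almost all revenue, and so can the linear program that imposes every incentive constraint. The linear program that forbids over-reporting of budgets can overstate revenue by an unbounded factor. Their positive result is an approximation for supports bounded above and away from zero. They ask what can be computed in polynomial time, with one buyer and with several bidders or items.

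We settle this question for a single object, finite type distributions, and mechanisms in which, as in theirs, a buyer knows her price when she chooses.

Section 2 presents the setting. With several independent buyers, each sends a message that fixes her price, and an arbitrary rule selects the winner. We call this a *pay-as-bid auction* and let the seller select the equilibrium. Without budgets this format attains the optimal revenue of Myerson [15]. With budgets it is a restriction, and our many-buyer results concern the best auction within it.

Section 3.1 solves the one-buyer problem exactly (Proposition 1). In an optimal menu, every lottery except the cheapest can be priced at a budget, and a short recursion finds such a menu. No regularity, independence or bound on the range of types is needed.

Section 3.2 contains the main positive result, a polynomial-time approximation scheme for any number of buyers (Proposition 2). The one-buyer argument is unavailable here, because it raises winning probabilities that other buyers may need. We instead represent all incentive compatible menus, with ties suitably ordered, by trees. The trees can be rounded without changing any buyer's choice, and then searched by dynamic programming.

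Section 3.3 shows that the scheme cannot be made fully polynomial unless P = NP (Proposition 3). Competition thus turns a problem solvable in quadratically many operations into a strongly NP-hard one.

### Related Work

For one buyer with a public budget and ex-post constraints, Chawla, Malec and Malekian [7] show that two lotteries suffice. This is the case $k=1$ of our bound $k+1$. With interim participation and no over-reporting of budgets, Devanur and Weinberg [10] show that optimal menus can need exponentially many lotteries in $k$.

Convex pricing for a buyer with a private budget goes back to Che and Gale [8]. An ex-post budget caps the payment per unit of probability, as does a return-on-investment constraint. Lv et al. [14] and Zhuang et al. [17] study such constraints. The latter work with convex pricing functions and, for instance, find the optimal one for a public constraint under decreasing marginal revenue. We claim no novelty for the reduction to convex tariffs (Lemma 3), which we prove for completeness. To our knowledge, the solution for arbitrary finite joint distributions is new.

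Alaei et al. [1] and Daskalakis, Devanur and Weinberg [9] compute optimal single-object auctions with private budgets in polynomial time, the latter under ex-post constraints and up to an arbitrarily small error. Their mechanisms may charge a price that is random given the buyer's report. The relevant incentive constraints can then be listed in advance, and the problem is convex. Proposition 3 shows that this tractability does not survive when prices are known in advance. Kotowski [13] studies equilibria of the ordinary first-price auction with budgets, whereas we optimize over allocation rules.

We rely on Border's theorem [4] and its algorithmic versions [1, 5]. One-parameter forms of Border's condition appear in Cai, Daskalakis and Weinberg [5] and in Andreyanov, Krasikov and Suzdaltsev [2]. Lemma 2 is a discretized variant of that idea. Our trees are modeled on Graham's convex hull scan [12]. Our treatment of ties uses monotone rearrangement, which Berzack, Oshman and Talgam-Cohen [3] apply to other constrained buyers.

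## 2 Setting

There is one object, which costs the seller nothing, and there are $n$ buyers. Buyer $i$ has a type $(V_i,W_i)\in\mathbb R_+^2$, consisting of a valuation and a budget. Types are independent across buyers. Each distribution has finite support and is given as a list of rational types and probabilities.

### 2.1 Buyers' Behavior

A *lottery* $a=(q,t)$ delivers the object with probability $q$ and charges the price $t\ge 0$ on delivery. Its expected payment is $qt$, and its utility at valuation $v$ is
$$U_v(a)=q(v-t).$$
Every lottery with $q=0$ is identified with the *null lottery* $(0,0)$. A *menu* is a set of lotteries containing the null lottery. A lottery is *best* for type $(v,w)$ if it maximizes $U_v$ among the lotteries of the menu with $t\le w$. A best lottery has $t\le\min\{v,w\}$, so it is ex-post individually rational and ex-post budget feasible.

We use the following observation repeatedly.

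> **(O)** If $(q,t)$ is best for some type and $(q',t')$ is in the menu with $q'\ge q$, then $t'\ge t$.

Otherwise $(q',t')$ would be affordable to that type and strictly better.

### 2.2 Seller's Problem

A *pay-as-bid auction* gives each buyer a measurable set of messages, including one that opts out, and attaches a price to each message. A measurable, possibly random, rule selects at most one winner from the profile of messages. The winner pays the price of her message, and the others pay nothing.

Given the strategies of the others, a buyer's messages form a menu of lotteries. In an *equilibrium*, every type randomizes over her best lotteries. We write $\mathrm{Rev}$ for the supremum of expected revenue over auctions and equilibria. For $n=1$ randomization does not help the seller (see Lemma 3), and $\mathrm{Rev}$ is the optimal revenue $\mathrm{Rev}(V,W)$ of [6].

### 2.3 Measuring Infeasibility

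For bounded nonnegative random variables $X=(X_1,\dots,X_n)$, define the *excess*
$$\mathrm{ex}(X)=\sup_{e}\Big\{\sum_i \mathbb E[X_ie_i]+\prod_i(1-\mathbb E e_i)\Big\}-1 .$$
Here each $e_i$ is a $[0,1]$-valued function of $X_i$. Letting $e_i$ depend on further randomness does not change the supremum, since we can condition on $X_i$.

Suppose $X_i$ is the winning probability of the message that buyer $i$ sends in an auction. Then $\mathrm{ex}(X)\le0$: if each buyer is marked independently with probability $e_i$, a marked buyer can win only when somebody is marked.

We use the following converse [4, 1, 5]. Suppose buyers independently send finitely many messages, and $X_i$ assigns a target winning probability to each message of buyer $i$. Some allocation rule attains all targets if and only if
$$\sum_i\mathbb E[X_i\mathbf 1_{S_i}]\le 1-\prod_i\big(1-\mathbb P(S_i)\big)\quad\text{for all sets of messages }S_1,\dots,S_n. \tag{1}$$
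Such a rule can be found and run in polynomial time. The expression defining the excess is affine in each $e_i$, so (1) is equivalent to $\mathrm{ex}(X)\le 0$.

Multiplying all of a buyer's probabilities by one positive constant does not affect her choices. A small excess can therefore be removed cheaply.

**Lemma 1.** *Let $0<\alpha\le1$. If every $X_i\le1+\alpha$ and $\mathrm{ex}(X)\le\alpha^2$, then $\mathrm{ex}\big(X/(1+3\alpha)\big)\le0$.*

*Proof.* Fix $e$, and let $y=\sum_i\mathbb Ee_i$ and $D=1-\prod_i(1-\mathbb Ee_i)$. Then $D\ge 1-\exp(-y)\ge y/(1+y)$. If $y\le\alpha$, then $\sum_i\mathbb E[X_ie_i]\le(1+\alpha)y\le(1+\alpha)^2D$. If $y>\alpha$, the same sum is at most $D+\alpha^2\le(1+\alpha+\alpha^2)D$. Both bounds are at most $(1+3\alpha)D$. ∎

The excess can be estimated by quantities that add across buyers. For $\lambda\in(0,1]$ let
$$\varphi(\lambda,X_i)=\sup_{e_i}\big\{\mathbb E[X_ie_i]+\lambda\ln(1-\mathbb Ee_i)\big\},\qquad h(\lambda)=1-\lambda+\lambda\ln\lambda .$$
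Put $\varphi(0,X_i)=\mathbb EX_i$ and $h(0)=1$.

**Lemma 2.** *Let $1/\gamma$ be a positive integer, let $\Lambda=\{0,\gamma,2\gamma,\dots,1\}$, and let $d=\max_{\lambda\in\Lambda}\{\sum_i\varphi(\lambda,X_i)-h(\lambda)\}$. Then $d\le\mathrm{ex}(X)\le d+\gamma$.*

*Proof.* Fix $e$ and let $P=\prod_i(1-\mathbb Ee_i)$. For $\lambda>0$,
$$\sum_i\mathbb E[X_ie_i]+\lambda\ln P\le\mathrm{ex}(X)+1-P+\lambda\ln P\le\mathrm{ex}(X)+h(\lambda).$$
Together with the choice $e\equiv1$ for $\lambda=0$, this gives the first inequality.

For the second, let $\lambda$ be the largest point of $\Lambda$ not exceeding $P$. If $\lambda>0$, then $\sum_i\mathbb E[X_ie_i]\le h(\lambda)+d-\lambda\ln P\le1-\lambda+d$. The final bound also holds if $\lambda=0$. Since $\lambda\ge P-\gamma$, the claim follows. ∎

## 3 Optimal Revenue

### 3.1 Exact Solution with One Buyer

Let $n=1$. Let $v_1<\dots<v_m$ and $w_1<\dots<w_k$ be the positive valuations and budgets in the support, and put $v_0=w_0=0$. Write $G(v,w)=\mathbb P(V\ge v,\,W\ge w)$.

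Set $F(i,j)=-\infty$ if $j=0$ or $v_i\le w_j$. Otherwise define
$$\Phi_{ij}(R,t)=\frac{(v_i-w_j)\,R+(w_j-t)\,v_i\,G(v_i,w_j)}{v_i-t}$$
and
$$F(i,j)=\max\Big\{F(i-1,j),\ \ \Phi_{ij}\big(F(i,j-1),w_{j-1}\big),\ \ \max_{z}\Phi_{ij}\big(zG(z,z),z\big)\Big\}, \tag{2}$$
where $z$ ranges over $\{v_0,\dots,v_m\}\cap[w_{j-1},w_j)$.

**Proposition 1.** *For one buyer with any finite type distribution,*
$$\mathrm{Rev}=\max\Big\{\max_i v_iG(v_i,v_i),\ \max_{i,j}F(i,j)\Big\}.$$
*Some optimal menu has at most $k+1$ non-null lotteries, the cheapest priced at zero or at a valuation and the others at consecutive budgets. Given the sorted valuations and budgets, it is found in $O(m(m+k))$ arithmetic operations.*

*Proof.* For a probability measure $\nu$ on $[0,\infty]$, define
$$I(v)=\int(v-z)^+d\nu(z),\qquad X(v)=\nu[0,v],\qquad S(v)=vX(v)-I(v),\qquad Y(w)=\inf_{y>w}\frac{I(y)}{y-w}.$$
The *tariff* of $\nu$ offers each probability $q$ at the expected payment $p(q)=\sup_{v\ge0}\{vq-I(v)\}$, whenever this is finite. The following lemma is proved in Appendix A.

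**Lemma 3.** *Under the tariff of $\nu$, the probability $\min\{X(v),Y(w)\}$ is best for type $(v,w)$, and it costs $\min\{S(v),wY(w)\}$ in expectation. Conversely, for every menu there is a $\nu$ such that no best lottery of any type $(v,w)$ has a larger expected payment than this.*

Hence
$$\mathrm{Rev}=\sup_\nu\ \mathbb E\min\{S(V),\,WY(W)\}. \tag{3}$$
Note that $S(v)=\int_{[0,v]}z\,d\nu(z)$. Move all mass above $v_m$ to $v_m$, and spread the mass in each interval $(v_i,v_{i+1})$ to its endpoints, preserving the mean. This weakly raises $I$ and every $S(v_i)$. We may therefore take $\nu$ supported on $\{v_0,\dots,v_m\}$. The objective is upper semicontinuous on this simplex, so the supremum is attained.

The tariff of such a $\nu$ is convex and piecewise linear, with slope $v_i$ on an interval of length $\nu(\{v_i\})$. Insert a breakpoint wherever the price $p(q)/q$ crosses a budget. The result is a *ladder*. It has rungs $0=q_0<q_1<\dots<q_r=1$ and slopes $\theta_1\le\dots\le\theta_r$ in $\{v_0,\dots,v_m\}$, and no budget lies strictly between consecutive prices $t_\ell=p(q_\ell)/q_\ell$.

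By Lemma 3, a type $(v,w)$ in the support takes the highest rung with $\theta_\ell\le v$ and $t_\ell\le w$, if there is one. The revenue of a ladder is thus
$$\sum_{\ell=1}^r(q_\ell-q_{\ell-1})\,\theta_\ell\,G(\theta_\ell,t_\ell). \tag{4}$$

**Lemma 4.** *Some optimal ladder has $t_1<\dots<t_r$, with $t_2,\dots,t_r$ all budgets.*

*Proof.* Take an optimal ladder with $r$ minimal, and assume $r\ge2$. Then $\theta_2>\theta_1$, since otherwise the first rung could be deleted. So the prices increase strictly.

Suppose $t_r$ is not a budget. Multiply $q_1,\dots,q_{r-1}$ by $\alpha$, keeping the slopes and $q_r=1$. Only the last price changes. Expression (4) is affine in $\alpha$ as long as no budget lies strictly between the last two prices. By optimality it is constant. Decrease $\alpha$ until $t_r$ reaches a budget. This happens before $\alpha=0$, by minimality of $r$.

Now suppose $t_\ell$ is not a budget for some $2\le\ell<r$. Then $(t_{\ell-1},t_{\ell+1})$ contains no budget. Multiply $q_1,\dots,q_{\ell-1}$ by $\alpha\ge0$, and give pieces $\ell$ and $\ell+1$ lengths $y,y'\ge0$ such that
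$$\alpha q_{\ell-1}+y+y'=q_{\ell+1},\qquad \alpha\,p(q_{\ell-1})+y\theta_\ell+y'\theta_{\ell+1}=p(q_{\ell+1}).$$
Every solution is a ladder, because the only price that changes stays in $[t_{\ell-1},t_{\ell+1}]$. Its revenue is at least (4) with the factors $G$ held at their old values, which is an affine function of $(\alpha,y,y')$. This function is maximized at a vertex, where one of the three variables vanishes. That gives an optimal ladder with fewer rungs, a contradiction. ∎

Consider a ladder of the form in Lemma 4 with $r\ge2$, last price $w_j$ and last slope $v_i$. Necessarily $v_i>w_j$. If $t$ is the previous price, then $q_{r-1}=(v_i-w_j)/(v_i-t)$. Delete the last rung and divide all probabilities by $q_{r-1}$. If the shorter ladder earns $R$, then by (4) the original earns $\Phi_{ij}(R,t)$.

The shorter ladder is either a posted price $z\in[w_{j-1},w_j)$, or a ladder of the same form with last price $w_{j-1}$ and last slope at most $v_i$. Each of these can conversely be extended by such a rung.

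By induction, $F(i,j)$ is the largest revenue of a ladder of this form with $r\ge 2$, last price $w_j$ and last slope at most $v_i$. Tabulating $G$ and (2) takes $O(m(m+k))$ operations, and backtracking recovers the rungs. ∎

*Remark.* For $\nu$ supported on the valuations, $Y(w)$ is the minimum of $1$ and the ratios $I(v_i)/(v_i-w)$ with $v_i>w$. Since $I$ and $S$ are linear in $\nu$, problem (3) is a linear program, although the set of mechanisms is not convex.

### 3.2 Good Approximations with Many Buyers

Replacing a menu by its tariff can raise the buyer's winning probability. Under competition this may be infeasible, so we must search over non-convex menus as well.

**Proposition 2.** *There is an algorithm that, given $\varepsilon\in(0,1)$ and any number of independent buyers with finite type distributions, outputs a pay-as-bid auction and an exact, possibly mixed, equilibrium with revenue at least $(1-\varepsilon)\mathrm{Rev}$. On inputs of length $L$ it runs in time $(L/\varepsilon)^{O(1/\varepsilon^4)}$.*

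*Proof.* Assume $\mathrm{Rev}>0$. Fix a small $\gamma$ with $1/\gamma$ an integer. Below, $O(\cdot)$ hides absolute constants, and "polynomial" means polynomial in $L$ and $1/\gamma$.

Replace each type by $K=n/\gamma$ equally likely *copies*. Number each buyer's copies $\omega=1,2,\dots$ by increasing valuation and, among equal valuations, by increasing budget. Copy $\omega$ has type $(v_\omega,w_\omega)$ and probability $f_\omega$. Let $M$ be the largest number of copies of a buyer.

An *assignment* gives each copy of a buyer a lottery $(q_\omega,t_\omega)$. It is *valid* if each copy's lottery is best for her in the menu of assigned lotteries and the null lottery. It is *sorted* if $q_\omega$ is nondecreasing in $\omega$ among copies with the same valuation. For lotteries $b=(q,t)$ and $a=(q_a,t_a)$ with $q_a>q$, let
$$\mathrm{slope}(b,a)=\frac{q_at_a-qt}{q_a-q},$$
the valuation at which they are equally good.

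The first of three lemmas is proved in Appendix B.

**Lemma 5.** *There are valid sorted assignments, one per buyer, that satisfy (1) and earn at least $(1-O(\sqrt\gamma))\mathrm{Rev}$. Their probabilities and prices are rationals of polynomial length.*

Call these the *target* assignments. For a given buyer, let $Z$ consist of $0$ and her valuations and budgets. By Lemma 5 we can compute a polynomially bounded integer $B$ such that the following are all at least $2^{-B}$: positive target probabilities, and positive distances among target prices, target slopes and points of $Z$.

**Plans.** A *cut* $(\theta,\kappa)$ consists of a number $\theta\ge0$ and an index $\kappa$, with $v_\omega\le\theta$ for $\omega<\kappa$ and $v_\omega\ge\theta$ for $\omega\ge\kappa$. A *block* $(b,\theta,\kappa,\tau)$ consists of a base lottery $b=(q,t)$, a cut, and a cap $\tau$. Its *population* is
$$\{\omega\ge\kappa:\ t\le w_\omega<\tau\}.$$

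A block is either a *leaf*, which gives $b$ to its whole population, or it is *split*. A split introduces a non-null lottery $b'=(q',t')$ and a cut $(\theta',\kappa')$ such that
$$\theta'\ge\theta,\qquad\kappa'\ge\kappa,\qquad t\le t'\le\theta',\qquad q'\ge q,\qquad U_{\theta'}(b')=U_{\theta'}(b). \tag{5}$$
Members of the population with $\omega<\kappa'$ receive $b$. The remaining members form the populations of the *left block* $(b,\theta',\kappa',t')$ and the *right block* $(b',\theta',\kappa',\tau)$. We require the right population to be nonempty, so $t'<\tau$.

A *plan* is a finite tree of blocks whose root has the null lottery as its base, cut $(0,1)$ and cap $\infty$. It assigns one lottery to every copy.

**Lemma 6.** *Every plan produces a valid assignment. Every valid sorted assignment is produced by a plan with at most $M$ splits, in which*
$$U_{\theta'}(b')\ge U_{\theta'}(a)\quad\text{for every split and every assigned lottery $a$ with $q_a<q'$.} \tag{6}$$

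*Proof.* For the first claim, we prove two statements about a block by induction from the leaves.

- (A) Every lottery $a$ introduced in the block or its descendants has $q_a\ge q$, $t\le t_a<\tau$ and $U_\theta(a)\le U_\theta(b)$.
- (B) Every member of the population receives a lottery that is best for her among $b$ and these lotteries.

Both are clear for a leaf. At a split, (5) and the inductive hypothesis give $q_a\ge q$ and $U_{\theta'}(a)\le U_{\theta'}(b)$ for all lotteries on either side. Hence $U_v(a)\le U_v(b)$ for all $v\le\theta'$. The price bounds follow from $t\le t'<\tau$. This proves (A), and it proves (B) for members with $\omega<\kappa'$.

Members of the left population cannot afford any lottery on the right, so (B) holds for them.

A lottery $a$ introduced on the left has $t_a<t'\le\theta'$ and $q_a(\theta'-t_a)\le q'(\theta'-t')$, so $q_a\le q'$. Thus $b'$ is at least as good as $a$, and as $b$, at every $v\ge\theta'$. This proves (B) for the right population. At the root, (B) gives validity.

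For the second claim, list the null lottery and the assigned lotteries by increasing probability. By (O), their probabilities are distinct and their prices are nondecreasing. We build blocks recursively. Each block comes with an interval $A$ of the list that starts at its base $b$, and we maintain three properties.

1. All members of the population hold lotteries in $A$, and all holders of lotteries in $A\setminus\{b\}$ are members.
2. $\mathrm{slope}(b,a)\ge\theta$ for all $a\in A\setminus\{b\}$.
3. At every $v\ge\theta$, the base is at least as good as every earlier lottery in the list.

These hold at the root, with $A$ the whole list. If $A=\{b\}$, the block is a leaf. Otherwise, let $b'$ be the first lottery of $A\setminus\{b\}$ that minimizes $\mathrm{slope}(b,\cdot)$, and let $\theta'$ be the minimum.

Let $\kappa'$ be the first $\omega\ge\kappa$ such that either $v_\omega>\theta'$, or $v_\omega=\theta'$ and $q_\omega\ge q'$. Any holder of $b'$ qualifies, so $\kappa'$ exists. Because the assignment is sorted, all later copies qualify too. Hence $(\theta',\kappa')$ is a cut, and (5) holds. Give the left block the part of $A$ before $b'$, and give the right block the rest.

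A member holding $a\ne b$ has $v_\omega\ge\mathrm{slope}(b,a)\ge\theta'$, and the last inequality is strict if $a$ precedes $b'$. So she has $\omega\ge\kappa'$, and all members before $\kappa'$ hold $b$.

Now take a member $\omega\ge\kappa'$. If $w_\omega<t'$, she cannot afford $b'$ or any later lottery. If $w_\omega\ge t'$, she holds $b'$ or a later lottery. Indeed, this follows from the definition of $\kappa'$ when $v_\omega=\theta'$. When $v_\omega>\theta'$, she strictly prefers $b'$ to all earlier lotteries of $A$. Thus property 1 passes to both blocks, and the right population is nonempty.

Properties 2 and 3 also pass to both blocks, because $b$ and $b'$ both maximize $U_{\theta'}$ on $A$ and $\theta'\ge\theta$. Property 3 for the right block is (6). Each non-null assigned lottery is introduced exactly once. ∎

**Labeled plans.** Call a split *steep* if $t'<\theta'$. In that case (5) forces
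$$q'=q\,\frac{\theta'-t}{\theta'-t'}. \tag{7}$$
Call it *flat* if $t'=\theta'$. Then either the base is null or $t=\theta'$, and $q'\ge q$ is otherwise unrestricted. The base of a flat split was not introduced by a steep split, since that would give $\theta'>t$.

Let $\delta=\gamma/(20M)$. A *label* is a power of $1+\delta$ in $[2^{-B-1},1+\gamma]$, and the null lottery has label $0$. A *labeled plan* is defined like a plan of depth at most $M$, with labels $\hat q$ in place of probabilities and with one change. At a steep split, the right side of (7) is rounded down to a power of $1+\delta$, which must be a label.

A labeled plan yields a true plan if we keep the labels at flat splits and apply (7) exactly at steep splits. The resulting probabilities satisfy
$$\hat q_\omega\le q_\omega\le(1+\delta)^M\hat q_\omega\le(1+\gamma)\hat q_\omega. \tag{8}$$

**Lemma 7.** *For each buyer one can compute in polynomial time a finite set $\Gamma$ with the following property. Some labeled plan has all its prices and cut values $\theta$ in $\Gamma$, and gives every copy a label and a price within a factor $1\pm\gamma$ of her target probability and price.*

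*Proof.* Let $\zeta=2^{-B-1}$. For a finite set $A$ with $Z\subseteq A\subseteq[0,\max Z]$, let $A^+$ consist of $A$ and all points of $[0,\max Z]$ of the form $z\pm\delta\zeta(1+\delta)^j$, with $z\in A$ and $j=0,1,\dots$. Rounding $y\in[0,\max Z]$ up to $A^+$ moves it by at most
$$\delta\max\{|y-z|,\zeta\}\qquad\text{for every }z\in A. \tag{9}$$
Let $\Gamma=(Z^+)^+$, which has polynomial size.

Take the plan that Lemma 6 gives for the target assignment. A *gap* is an open interval $(z,z')$ between consecutive points of $Z$. Suppose a split introduces $b'$ with price in $(z,z')$, and some earlier lottery $a$ in the list is priced in the same gap. A holder of $a$ has valuation and budget at least $z'$, so she can afford $b'$. If $\theta'<z'$, then by (6) she would strictly prefer $b'$. Hence $\theta'\ge z'$. It follows that at every split, either $[t',\theta']$ meets $Z$, or $t'$ is the lowest price in its gap.

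We now round twice. Let $g_1$ be the piecewise affine map that fixes $Z$ and rounds the lowest price in each gap up to $Z^+$. By (9), its slopes lie in $[1-\delta,1+\delta]$. Let $g_2$ round up to $\Gamma$. Apply $g=g_2\circ g_1$ to all prices, cut values and finite caps.

The map $g$ is nondecreasing and fixes $Z$. Moreover, $y>z$ implies $g(y)>z$ for $z\in Z$. So cuts remain cuts, populations are unchanged, and flat splits remain flat.

Consider the intervals $[t',\theta']$ and $[t,\theta']$ of a steep split, and the interval $[0,t']$ for any positive price. After $g_1$, each contains a point of $Z^+$ and has length at least $\zeta$. By (9), $g_2$ moves each endpoint up by at most $\delta$ times that length. So $g$ changes each length by a factor between $(1-\delta)^2$ and $(1+\delta)^2$. In particular, steep splits remain steep.

At flat splits, label the new lottery with its target probability rounded down to a power of $1+\delta$. At steep splits the label is determined. Each split changes the ratio of label to target probability by a factor between $(1-\delta)^5$ and $(1-\delta)^{-5}$. There are at most $M$ splits, so all ratios lie in $[1-\gamma,1+\gamma]$, and all labels are in range. ∎

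**The algorithm.** Let $\beta=\gamma/(nM)$. The *value* of a labeled plan is $\sum_\omega f_\omega\hat q_\omega t_\omega$. Its *signature* $\sigma$ is the integer vector
$$\sigma_0=\sum_\omega\Big\lfloor\frac{f_\omega\hat q_\omega}\beta\Big\rfloor,\qquad\sigma_\ell=\sum_{\omega:\ \lfloor\hat q_\omega/\gamma^2\rfloor=\ell}\Big\lfloor\frac{f_\omega}\beta\Big\rfloor\quad(1\le\ell\le2/\gamma^2).$$
There are $(nM/\gamma)^{O(1/\gamma^2)}$ possible signatures.

Values and signatures add over copies, and there are polynomially many labeled blocks and splits over $\Gamma$. We compute the largest value for every block, remaining depth and signature, by induction on the depth. Each step tries the leaf, and every split with every pair of signatures for its two blocks.

This gives, for each buyer and each attainable signature, a labeled plan of largest value. It has at most $M^2$ splits, because the blocks split at any one depth have disjoint nonempty populations.

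The signature nearly determines $\varphi$. Let $\hat X$ be the label of a random copy. Let $X^\sigma$ equal $\ell\gamma^2$ with probability $\beta\sigma_\ell$ for each $\ell\ge1$, and $0$ otherwise. Put $\varphi(\lambda,\sigma)=\varphi(\lambda,X^\sigma)$ for $\lambda>0$, and $\varphi(0,\sigma)=\beta\sigma_0$. We claim that, for $\lambda\in\Lambda$,
$$\varphi(\lambda,\sigma)\le\varphi(\lambda,\hat X)\le\varphi(\lambda,\sigma)+\gamma\,\mathbb E\hat X+2\gamma/n. \tag{10}$$

This is immediate for $\lambda=0$. For $\lambda\ge\gamma$, the first inequality holds because $\hat X$ stochastically dominates $X^\sigma$. For the second, we may take $e=0$ wherever $\hat X<\lambda$, since $\ln(1-y)$ has slope at most $-1$. The remaining copies have probability at most $\mathbb E\hat X/\gamma$. Rounding their labels down to multiples of $\gamma^2$ therefore loses at most $\gamma\,\mathbb E\hat X$. Rounding their masses down loses at most $2\beta M=2\gamma/n$.

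Next choose one signature $\sigma^i$ per buyer to maximize total value, subject to
$$\sum_i\varphi(\lambda,\sigma^i)\le h(\lambda)+\gamma\qquad(\lambda\in\Lambda). \tag{11}$$
Each term is a one-dimensional concave maximum, which we approximate by a multiple of $\gamma/n$. We then run the knapsack recursion over buyers, with the $|\Lambda|$ partial sums as the state. Allowing for the rounding, it accepts every choice that satisfies (11), and only choices that satisfy (11) up to $O(\gamma)$.

The labeled plans of Lemma 7 have excess at most $\gamma$, because the target assignments satisfy (1). By Lemma 2 and (10), they satisfy (11). The selected plans therefore have total value at least $(1-O(\sqrt\gamma))\mathrm{Rev}$.

For the selected plans, (10) and (11) at $\lambda=0$ give $\sum_i\mathbb E\hat X_i\le1+O(\gamma)$. Then (10), (11) and Lemma 2 give $\mathrm{ex}(\hat X)=O(\gamma)$. Convert these plans to true plans. By (8) and Lemma 6 we obtain valid assignments with excess $O(\gamma)$, probabilities at most $(1+\gamma)^2$, and revenue at least the total value. By Lemma 1, they satisfy (1) after all probabilities are divided by a suitable rational $1+O(\sqrt\gamma)$.

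Finally, let each buyer's messages be her copies, with prices $t_\omega$, and use the allocation rule of Section 2.3. Each type randomizes uniformly over her own copies. By validity this is an equilibrium. Taking $\gamma$ to be a sufficiently small multiple of $\varepsilon^2$ completes the proof. ∎

### 3.3 Limits to Approximation

**Proposition 3.** *There is a constant $c>0$ such that estimating $\mathrm{Rev}$ within a factor $1-n^{-c}$ is NP-hard. This holds even if every buyer has at most four types and all input numbers are ratios of polynomially bounded integers. Hence optimal pay-as-bid auctions admit no fully polynomial approximation scheme unless P = NP.*

*Proof.* We reduce from the following problem. A graph has edge weights $d_e\in\{1,3\}$ and nonnegative integer vertex targets $r_j$, with $\sum_jr_j=\sum_ed_e=D$. Can each edge be assigned to one of its endpoints so that every vertex $j$ receives total weight exactly $r_j$?

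This problem is NP-hard, by reduction from Exact Cover by 3-Sets [11]. Assume every element lies in some triple. Join each triple to its three elements by edges of weight $1$, and to a hub by an edge of weight $3$. A triple has target $3$, an element has target its degree minus one, and the hub has target the number of elements. Each triple must take either its hub edge or all three of its unit edges. The targets are met exactly when the triples taking their unit edges form an exact cover.

In the auction, each edge becomes a buyer who can be served well in just two ways, one per endpoint. Further buyers, called rivals, penalize any deviation from the targets.

**The instance.** Number the vertices $2,\dots,m$. For a small absolute constant $\epsilon_0$, the reciprocal of an integer, let
$$\rho=\frac1{8m^2},\qquad\sigma=\frac{\epsilon_0\rho^2}{m^2D},\qquad\eta=\sigma^2 .$$
Let $x_j=(m+j-1)/(2m)$ for $1\le j\le m+1$. Let $c_0=0$ and $c_j=2+2j\rho$ for $1\le j\le m$. Define
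$$C(q)=\sum_{j=1}^m(c_j-c_{j-1})(q-x_j)^+,\qquad\pi_t(q)=tq-C(q).$$
Thus $C$ vanishes on $[0,\frac12]$ and has slope $c_j$ on $[x_j,x_{j+1}]$.

For an edge $e$ with endpoints $\alpha<\beta$, let $a=c_\alpha-\rho$ and $b=c_\beta-\rho$. For $q\in[0,1]$,
$$\pi_a(x_\alpha)-\pi_a(q)\ge\rho|q-x_\alpha|,\qquad\pi_b(x_\beta)-\pi_b(q)\ge\rho|q-x_\beta|. \tag{12}$$
Put
$$J=\pi_b(x_\beta)-\pi_b(x_\alpha)=\frac{(\beta-\alpha)^2\rho}{2m},\qquad u_1=(b-a)x_\beta,\qquad u_2=\frac{b-1}2,$$
$$g=\frac J{u_2-u_1},\qquad f=(b-1)(1+g).$$
Since $u_1\le b-a\le2m\rho\le\frac14$ and $u_2>\frac12$, we have $g\le4J$. Hence
$$J\ge\frac\rho{2m},\qquad g(b-a)\le\frac Jm\le\min\Big\{\frac J2,\frac\rho2\Big\},\qquad 1\le f\le2. \tag{13}$$

The *edge buyer* $e$ has three active types, and otherwise has type $(0,0)$.

| Type | Valuation | Budget | Probability |
|---|---|---|---|
| low | $1$ | $1$ | $\eta d_ef$ |
| poor | $3/\sigma$ | $a$ | $4m\,\eta d_e$ |
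| rich | $b$ | $b$ | $\eta d_e$ |

Writing $\alpha(e)$ for the smaller endpoint of $e$, define
$$Y_j^*=\eta\Big[\sum_e4m\,d_e\,(x_{\alpha(e)}-x_j)^++\sum_\ell r_\ell\,(x_\ell-x_j)^+\Big],\qquad z_j^*=\frac1{2m}-(Y_j^*-Y_{j+1}^*).$$
Then $1/(4m)\le z_j^*\le1/(2m)$ for $1\le j\le m$.

For each $j=1,\dots,m$ there is a *rival*. With probability $\mu_j=1-x_j/x_{j+1}\ge1/(2m)$ she has the *ordinary* type $(\bar c_j,\bar c_j)$, where $\bar c_j=c_j+\rho$. With probability $\eta\sigma$ she has the *rare* type $(H_j,B_j)$, where
$$H_j=\bar c_j+\frac{2\rho\mu_j}{\eta\sigma},\qquad B_j=H_j-(H_j-\bar c_j)\frac{z_j^*}{\mu_j}\ \ge\ \bar c_j .$$
Otherwise her type is $(0,0)$. All input numbers are ratios of polynomially bounded integers.

**An upper bound.** Fix any auction and equilibrium. For edge buyer $e$, let $Q_1,Q_2,Q_3$ be the winning probabilities of the lotteries chosen by her low, poor and rich types. They are random if she mixes. Define her *loads*
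$$y_{ej}=f\,\mathbb E(Q_1-x_j)^++4m\,\mathbb E(Q_2-x_j)^++\mathbb E(Q_3-x_j)^+ .$$
Let $\Pi_e$ be the expectation of payment minus $C(Q)$, summed over the three types with weights $f,4m,1$. Her contribution to revenue is then $\eta d_e\big[\Pi_e+\sum_j(c_j-c_{j-1})y_{ej}\big]$. Let
$$K_e=gu_1+\pi_b(x_\beta)+4m\,\pi_a(x_\alpha)=gu_2+\pi_b(x_\alpha)+4m\,\pi_a(x_\alpha).$$
For an endpoint $\ell$ of $e$, define the *ideal loads* $y^\ell_{ej}=4m(x_\alpha-x_j)^++(x_\ell-x_j)^+$.

**Lemma 8.** *There is an endpoint $\ell$ of $e$ such that, for all $j$,*
$$K_e-\Pi_e\ge\frac\rho{4m}\,\big|y_{ej}-y_{ej}^\ell\big|-\sigma .$$

*Proof.* Let $u$ be the rich type's utility. She can imitate the low type, so $Q_1\le u/(b-1)$. The low type's price is at most $1$ and $C(q)\ge2(q-\frac12)^+$. The low type therefore contributes at most
$$(1+g)\min\{u,u_2\}-f\,\mathbb E(Q_1-\tfrac12)^+$$
to $\Pi_e$. The rich type contributes $\mathbb E\pi_b(Q_3)-u$, and the poor type contributes at most $4m\,\mathbb E\pi_a(Q_2)$.

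Let $\Delta=2m\rho\,\mathbb E|Q_2-x_\alpha|$ and
$$N(q)=\pi_b(x_\beta)-\pi_b(q)+g\big(u_1-\min\{u,u_2\}\big).$$
By (12),
$$K_e-\Pi_e\ge f\,\mathbb E(Q_1-\tfrac12)^++\Delta+\mathbb E\big[N(Q_3)+\Delta\big]. \tag{14}$$
We claim that for one endpoint $\ell$, the probability $q$ of every best lottery of the rich type satisfies
$$N(q)+\Delta\ge\frac\rho{4m}|q-x_\ell|-\sigma. \tag{15}$$

Call such a lottery *cheap* if $(b-a)q\le u$, which means that its price is at most $a$. The poor type can afford a cheap lottery. Comparing her utilities gives $Q_2\ge q-\sigma$ almost surely, so $\Delta\ge2m\rho(q-x_\alpha)^+-\sigma$. The slope of $\pi_b$ is at least $\rho$ to the left of $x_\alpha$, and at most $(2m-1)\rho$ to its right. So for cheap lotteries,
$$N(q)+\Delta\ge J+g\big(u_1-\min\{u,u_2\}\big)+\rho|q-x_\alpha|-\sigma. \tag{16}$$

If $u\ge b-a$, every best lottery of the rich type is cheap. Since $J=g(u_2-u_1)$, inequality (16) gives (15) with $\ell=\alpha$.

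If $u<b-a$, take $\ell=\beta$. For a cheap lottery, (13) shows that the right side of (16) is at least $J/2-\sigma\ge\rho/(4m)-\sigma$. For any other lottery $u<(b-a)q$, so
$$g(u_1-u)\ge-g(b-a)|q-x_\beta|\ge-\tfrac\rho2|q-x_\beta|.$$
Then (12) gives $N(q)\ge\frac\rho2|q-x_\beta|$. This proves (15).

The lemma follows from (14), (15) and
$$|y_{ej}-y^\ell_{ej}|\le f\,\mathbb E(Q_1-\tfrac12)^++4m\,\mathbb E|Q_2-x_\alpha|+\mathbb E|Q_3-x_\ell|.\qquad∎$$

Let $z_j$ be the probability that rival $j$ is ordinary and wins. Her rare type can imitate her ordinary type, and so pays at most $\min\{B_j,\ H_j-(H_j-\bar c_j)z_j/\mu_j\}$ in expectation. The revenue from rival $j$ is thus at most
$$\bar c_jz_j+\eta\sigma B_j-2\rho(z_j-z_j^*)^+=c_jz_j+\rho z_j^*+\eta\sigma B_j-\rho|z_j-z_j^*| .$$

Let $Y_j=\eta\sum_ed_ey_{ej}$. The event that some rival with index at least $j$ is ordinary has probability $1-x_j$, independently of the edge buyers' messages. An edge buyer's message that wins with probability $q$ must win on this event with probability at least $(q-x_j)^+$. Hence
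$$s_j:=1-x_j-Y_j-\sum_{i\ge j}z_i\ \ge\ 0.$$
Summing over all buyers, revenue is at most
$$R^*-\eta\sum_ed_e(K_e-\Pi_e)-\sum_j(c_j-c_{j-1})s_j-\rho\sum_j|z_j-z_j^*|, \tag{17}$$
where
$$R^*=\eta\sum_ed_eK_e+\sum_j(c_j-c_{j-1})(1-x_j)+\sum_j(\rho z_j^*+\eta\sigma B_j)=O(1).$$

**Lemma 9.** *If the targets cannot be met, then $\mathrm{Rev}\le R^*-\eta\rho^2/2$.*

*Proof.* Assign each edge to the endpoint $\ell(e)$ given by Lemma 8, and let $\bar Y_j=\eta\sum_ed_ey_{ej}^{\ell(e)}$. Let $j+1$ be the largest vertex that misses its target. Then $|\bar Y_j-Y_j^*|\ge\eta/(2m)$.

Since $\sum_{i\ge j}z_i^*=1-x_j-Y_j^*$, we also have
$$|\bar Y_j-Y_j^*|\le|\bar Y_j-Y_j|+s_j+\sum_i|z_i-z_i^*| .$$
By Lemma 8, the total subtracted from $R^*$ in (17) is therefore at least
$$\frac\rho{4m}\cdot\frac\eta{2m}-\eta D\sigma=\eta(\rho^2-D\sigma)\ge\frac{\eta\rho^2}2.\qquad∎$$

**Lemma 10.** *If the targets can be met, then $\mathrm{Rev}\ge R^*-\eta\rho^2/4$.*

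*Proof.* Fix an assignment of edges that meets the targets. Offer edge buyer $e$ the following lotteries.

| Edge assigned to | low | poor | rich |
|---|---|---|---|
| $\beta$ | $\big(\frac{u_1-\sigma}{b-1},\,1\big)$ | $(x_\alpha,\,a)$ | $\big(x_\beta,\ a+\frac\sigma{x_\beta}\big)$ |
| $\alpha$ | $\big(\frac12,\,1\big)$ | $(x_\alpha+\sigma,\,a)$ | $\big(x_\alpha,\ b-\frac{u_2}{x_\alpha}\big)$ |

In both rows the low type can afford only her own lottery.

In the first row, the low type's probability lies in $[\rho/2,\frac14]$. The poor type prefers her own lottery to it, and cannot afford the rich type's lottery. The rich type obtains $u_1-\sigma$ from her own lottery and from the low type's. She obtains $(b-a)x_\alpha\le u_1-\sigma$ from the poor type's.

In the second row, the rich type obtains $u_2$ from her own lottery and from the low type's, and less from the poor type's. The poor type ranks the rich type's lottery above the low type's. She ranks her own above both, because $\sigma(3/\sigma-a)\ge2\ge a-1$.

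Direct substitution shows that in both rows $\Pi_e\ge K_e-\sigma$, and that the loads are within $4m\sigma$ of the ideal loads. Since the targets are met, $|Y_j-Y_j^*|\le4mD\eta\sigma$.

Offer rival $j$ the lottery $(z_j^*/\mu_j,\bar c_j)$ for her ordinary type and $(1,B_j)$ for her rare type. These are best, since $B_j\ge\bar c_j$ and the rare type is indifferent between them. Together, all these menus earn at least $R^*-O(mD\eta\sigma)$.

It remains to implement them, up to a small rescaling. Let messages be types. Let $j$ be the largest index of an ordinary rival, with $j=0$ and $x_0=0$ if there is none. Draw $\xi$ uniformly from $[x_j,x_{j+1}]$, so that unconditionally $\xi$ is uniform on $[0,1]$. Choose a tentative winner as follows.

1. If some rival is rare, choose the rare rival with the largest index.
2. Otherwise, if exactly one edge buyer is active and her lottery has $q\ge\xi$, choose her.
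3. Otherwise choose rival $j$, or nobody if $j=0$.

An edge buyer's lottery with probability $q\ge\rho/2$ wins tentatively with probability at least $q-O(mD\eta)\ge(1-\sigma)q$. A rare rival does so with probability at least $1-m\eta\sigma$. Rival $j$ is ordinary and wins tentatively with probability at least
$$\frac1{2m}-(Y_j-Y_{j+1})-m\eta\sigma\ \ge\ \big(1-O(m^2D\eta\sigma)\big)z_j^* .$$

By withholding the object at random, the seller can therefore attain exactly $1-\sigma$ times the edge buyers' probabilities, and a common multiple $1-O(m^2D\eta\sigma)$ of the rivals' probabilities. Truthful reporting is then an equilibrium. Its revenue is at least $R^*-O(m^2D\eta\sigma)$, which is at least $R^*-\eta\rho^2/4$ when $\epsilon_0$ is small. ∎

The bounds in Lemmas 9 and 10 differ by $\eta\rho^2/4$, which is inverse polynomial in $n$. Since $R^*=O(1)$ is computable in polynomial time, the proposition follows. ∎

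*Remark.* The equilibrium in Lemma 10 is pure, and Lemma 9 covers all equilibria. Proposition 3 therefore also holds when the seller is restricted to truthful direct pay-as-bid auctions.

## 4 Final Remarks

Carbajal and Mu'alem [6] show that the standard substitutes for the seller's problem can be arbitrarily inaccurate. For one buyer with finitely many types, Proposition 1 makes them unnecessary. For many independent buyers facing prices known in advance, Propositions 2 and 3 locate the limit of efficient computation. Every fixed accuracy is attainable in polynomial time, while some inverse-polynomial accuracy is NP-hard.

Several questions remain. Our reduction uses a growing number of buyers, so the complexity of exact optimization with two buyers is open. The approximation scheme uses mixed strategies, and we do not know whether the best pure equilibrium can be approximated equally well. We have also not treated dominant-strategy auctions or the sale of several objects.

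## Appendix A: Convex Tariffs

*Proof of Lemma 3.* We have $p(q)\le wq$ if and only if $(y-w)q\le I(y)$ for all $y\ge0$. The affordable probabilities therefore form the interval $[0,Y(w)]$. The function $vq-p(q)$ is concave and is maximized at the subgradient $X(v)$ of $I$, where $p(X(v))=S(v)$. So $\min\{X(v),Y(w)\}$ is best.

If $X(v)\le Y(w)$, the payment is $S(v)\le wX(v)\le wY(w)$. Otherwise, continuity of $p$ on $[0,X(v)]$ shows that the payment is $p(Y(w))=wY(w)$. This is at most $S(v)$ because $p$ is nondecreasing.

For the converse, fix a menu. Let $I(v)$ be the supremum of $U_v$ over the whole menu, ignoring budgets. This function is convex, vanishes at $0$, and has slopes in $[0,1]$. Its right derivative $X$ therefore defines a probability measure $\nu$ on $[0,\infty]$ with $I(v)=\int(v-z)^+d\nu(z)$.

Let $(q,t)$ be best for $(v,w)$. Then $I(y)\ge q(y-w)$ for all $y$, so $q\le Y(w)$ and $qt\le wY(w)$.

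It remains to show that $qt\le S(v)$. If $q(v-t)=I(v)$, then $q$ is a subgradient of $I$ at $v$. So $q\le X(v)$ and $qt=vq-I(v)\le S(v)$.

Suppose instead that $q(v-t)<I(v)$. For each $j$, choose a lottery within $1/j^2$ of the supremum at valuation $v+1/j$. Comparing with $I$ at $v$ and at $v+2/j$ shows that the probabilities of these lotteries tend to $X(v)$. Their expected payments then tend to $S(v)$.

For large $j$ they are strictly better than $(q,t)$ at valuation $v$, so they are unaffordable. In the limit, $S(v)\ge wX(v)\ge tX(v)$. Hence
$$q(v-t)<I(v)=vX(v)-S(v)\le X(v)(v-t).$$
So $q<X(v)$, and $qt\le tX(v)\le S(v)$. ∎

## Appendix B: Sorted Assignments

*Proof of Lemma 5.* Take an equilibrium with revenue at least $(1-\gamma)\mathrm{Rev}$. By (O), a buyer's best lotteries are determined by their probabilities, and their prices are nondecreasing in those probabilities. We refer to them by their probabilities.

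*Sorting.* Fix a buyer and a valuation $v$. Divide $[0,1]$ into intervals, one for each type $(v,w)$, in increasing order of $w$ and with lengths equal to the conditional probabilities given $v$. Let $Q(y)$ be the quantile function of the chosen winning probability, given $v$. For almost every $y$, the lottery $Q(y)$ is best for some type $(v,w'')$.

We claim that if such a $y$ is interior to the interval of $(v,w)$, then $Q(y)$ is best for $(v,w)$. Let $u(w)$ be the utility of $(v,w)$, which is nondecreasing in $w$.

Lotteries at least $Q(y)$ are chosen with probability at least $1-y$. So some type with budget at most $w$ has such a best lottery, and $Q(y)$ is affordable to $(v,w)$. Likewise, some type with budget at least $w$ has a best lottery $q\le Q(y)$, whose utility is therefore at least $u(w)$.

If $w''\ge w$, then $Q(y)$ has utility $u(w'')\ge u(w)$. If $w''<w$, then type $(v,w'')$ can afford $q$ by (O), so again $Q(y)$ has utility at least $u(w)$. This proves the claim.

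*Passing to copies.* Cut each type's interval into $K$ equal pieces. In each piece choose a point $y$ as above at which the expected payment is at least its average over the piece. Give $Q(y)$ to the corresponding copy. The resulting assignment is valid and sorted, and revenue has not fallen.

Within a type, the probability selected in one piece is at most every value of $Q$ on the next piece. So the new winning probability can be coupled to be at most the old one, outside an event of probability $1/K$. The excess is thus at most $n/K=\gamma$. By Lemma 1, dividing all probabilities by $1+3\sqrt\gamma$ restores (1).

*Bounding the length.* Regard the probabilities $q_\omega\ge0$ and the expected payments $p_\omega\ge0$ of all copies as variables. Impose the following linear constraints:

- condition (1) and sortedness;
- $p_\omega\le\min\{v_\omega,w_\omega\}\,q_\omega$ for every copy;
- for each pair of copies $\omega,\omega'$ of a buyer, whichever currently holds of $p_{\omega'}>w_\omega q_{\omega'}$ and $v_\omega q_\omega-p_\omega\ge v_\omega q_{\omega'}-p_{\omega'}$;
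- revenue at least $R$, a rational of polynomial length between $1-\gamma$ times the current revenue and the current revenue.

Such an $R$ exists because $\mathrm{Rev}$ is at most the largest valuation, and at least the positive revenue from posting a suitable price to one buyer.

This system is feasible, and each of its inequalities has polynomial length. Every solution gives valid sorted assignments that satisfy (1) and earn at least $R$. Require a common slack in the strict inequalities, and maximize that slack subject to its being at most $1$. The optimum is positive.

A linear program with a finite optimum has an optimal solution whose length is polynomial in the dimension and in the length of its longest inequality, however many inequalities it has [16, Chapter 10]. That solution proves the lemma. ∎
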